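\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\AR}{\texttt{All-Reduce}}

\begin{document}
\title{All-Reduce Is Universal: Linearizing Randomized Interactive Protocols on Four or More Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A compressor can use \AR\ when its messages are linear in the local vectors. Such compressors are designed one at a time, and it has been unclear what is lost by insisting on linearity. We prove that at most a polynomial is lost whenever the guarantee concerns only the sum of the local vectors. Every randomized interactive protocol on $N\ge4$ nodes, in which each node sends $c$ bits, can be simulated to error $\delta$ by $\mathrm{poly}(c/\delta)$ adaptive linear measurements of the sum, taken with bounded precision in wrap-around arithmetic. The number of measurements is independent of $N$, of the dimension, and of the size of the entries. The theorem holds over the integers and modulo every $q$. For $q=2$ it is a randomized XOR lifting theorem: four-party communication complexity and parity decision tree depth are polynomially equivalent for all partial functions. Modulo $q$, we also show that $O(c)$ measurements suffice once $N$ exceeds a constant multiple of $c$.
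\end{abstract}

\section{Introduction}
In data-parallel training, $N$ nodes hold vectors $x_1,\dots,x_N$, such as gradients in fixed-point format, and need information about
\begin{equation}\label{eq:sum}
z=x_1+\dots+x_N,\qquad x_i\in\mathcal G .
\end{equation}
Here $\mathcal G=\Z^d$ for exact arithmetic, and $\mathcal G=\Z_q^d$ for the modular arithmetic used in secure aggregation. We call $(x_1,\dots,x_N)$ a \emph{splitting} of $z$. A guarantee is \emph{global} if it refers only to $z$ and the output, and holds for every splitting. Such a guarantee needs no bound on data heterogeneity.

\subsection{Limitations of Existing Approaches}
Messages that are linear in $x_i$ can be added in transit by \AR. Nonlinear messages, such as those of local Top-$K$, generally have to be gathered, so the volume that a node receives grows with $N$. Chen et al.~\cite{arc} observed that local Top-$K$ also lacks a global contraction guarantee. Their ARC-Top-$K$ compressor removes both defects by using one linear sketch to choose a second one.

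That construction treats one compressor. It leaves open whether some nonlinear, interactive method achieves a global guarantee with exponentially less communication than any linear method. The general linearization theorems that we know do not rule this out. They require deterministic protocols, or one-way communication, or a number of nodes that grows with $d$.

\begin{center}
\fbox{\parbox{0.9\linewidth}{\emph{\textbf{(Question)} Can every communication-efficient protocol with a global guarantee be made compatible with index-free \AR?}}}
\end{center}

\subsection{Main Results}
The answer is yes, up to a polynomial, as soon as there are four nodes.
\begin{itemize}
\item \textbf{Universality.} Any protocol with $c$ bits per node on $N\ge4$ nodes is simulated to error $\delta$ by $O((c/\delta)^{45})$ linear measurements (Theorem~\ref{thm:main}). The resulting scheme runs on any number $N'$ of nodes and reduces $\mathrm{poly}(c/\delta)\log(2dN')$ bits in total.
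\item \textbf{Linear overhead on many nodes.} Over $\Z_q^d$, if $N\ge Cc$ for an absolute constant $C$, then $O(c)$ measurements suffice (Theorem~\ref{thm:many}). For fixed $q$ this is optimal.
\item \textbf{Randomized XOR lifting.} Every lower bound for randomized parity decision trees gives a polynomially related lower bound for arbitrary randomized four-party protocols (Corollary~\ref{cor:xor}).
\end{itemize}
Table~\ref{tab} compares these results with earlier ones. They are structural results. The simulation is not computationally efficient and may add rounds, and Theorem~\ref{thm:main} is informative only when $c$ is at most a small power of the input length. The cases $N=2,3$ are not settled here.

\begin{table}[h]
\centering
\caption{Linear measurements needed to replace a protocol with $c$ bits per node}\label{tab}
\begin{tabular}{lllll}
\toprule
Result & Nodes & Protocols & Domain & Measurements\\
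\midrule
Yao~\cite{yao} & $4$ & deterministic, total functions & $\Z_2^d$ & $\mathrm{poly}(c)$\\
Hatami et al.~\cite{hhl} & $2$ & deterministic, total functions & $\Z_2^d$ & $\mathrm{poly}(c)$\\
Hosseini et al.~\cite{hly} & $\Omega(d\log q)$ & randomized, one-way & $\Z_q^d$ & $O(c)$\\
\midrule
Theorem~\ref{thm:main} & $\ge4$ & randomized, interactive & $\Z^d$, $\Z_q^d$ & $\mathrm{poly}(c)$\\
Theorem~\ref{thm:many} & $\Omega(c)$ & randomized, interactive & $\Z_q^d$ & $O(c)$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Notation.} Implied constants are absolute. For subsets of an abelian group, $3B=B+B+B$, and $r_{X,Y}(s)$ counts the pairs $(x,y)\in X\times Y$ with $x+y=s$. The density of $A$ on $B$ is $|A\cap B|/|B|$. For a random variable, $\|h\|_p=(\E|h|^p)^{1/p}$.

\section{Related Works}
\noindent\textbf{Communication Compression.} PowerSGD~\cite{powersgd}, sketched SGD~\cite{ivkin} and ARC-Top-$K$~\cite{arc} aggregate through linear messages. Adaptive linear measurements are also studied in sparse recovery~\cite{ipw}. The lower bounds for compressed optimization in~\cite{huang,tyurin} concern prescribed classes of compressors and algorithms. Here the messages are unrestricted.

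\noindent\textbf{Universality of Linear Sketches.} Turnstile streaming algorithms that are correct on extremely long streams reduce to linear sketches~\cite{lnw}, also with several passes~\cite{ahlw}. The reduction can fail for restricted streams~\cite{kp}. Kannan et al.~\cite{kmsy} conjectured a linearization for randomized one-way protocols with two parties. Hosseini, Lovett and Yaroslavtsev~\cite{hly} proved it for many parties. Theirs is the closest earlier result, and Theorem~\ref{thm:many} builds on their use of Chang's inequality. Deterministic interactive protocols for total XOR functions were linearized in~\cite{yao,hhl}. The randomized analogue is a well-known question, and we know of no earlier solution for any constant number of parties.

\noindent\textbf{Lifting and Additive Combinatorics.} Restoring pseudorandomness by a partition after each message is the strategy of G\"o\"os, Pitassi and Watson~\cite{gpw}. Lemmas~\ref{lem:sift} and~\ref{lem:mix} adapt the sifting, positivity and decoupling arguments of Kelley and Meka~\cite{km}, in the forms of~\cite{bs,klm}. Peeling two sets with unequal budgets follows Jaber et al.~\cite{jllos}. Our contribution is the one-sided certificate of Definition~\ref{def:cert} and a simulation in which two pairs of nodes take turns hiding the sum.

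\section{Protocols and All-Reduce Schemes}
\begin{definition}[Protocol]
In a deterministic protocol, the nodes write bits one at a time on a public board. The board determines who writes next, when to stop, and the output. Each bit is an arbitrary function of the board and the writer's input. A randomized protocol is a distribution over deterministic ones. It has \emph{cost} $c$ if no node ever writes more than $c$ bits.
\end{definition}
Reading is free, so this model includes \texttt{All-Gather} and parameter servers.

\begin{definition}[\AR\ Scheme]
A \emph{measurement} is a map $z\mapsto\langle v,z\rangle\bmod1$, where $v\in\mathbb R^d$ if $\mathcal G=\Z^d$, and $v\in q^{-1}\Z^d$ if $\mathcal G=\Z_q^d$. An \AR\ scheme is a randomized procedure that accesses $z$ only through adaptively chosen measurements. It has \emph{precision} $\kappa$ if it tolerates any fixed rule that perturbs each answer by at most $2^{-\kappa}$.
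\end{definition}
To take a measurement on $N'$ nodes that share a seed, each node rounds $\langle v,x_i\rangle\bmod1$ to $\kappa+\lceil\log_2N'\rceil$ bits, and these words are added with wrap-around. Over $\Z_q^d$, one can instead add one residue modulo $q$ per node and obtain the exact answer.

\begin{definition}[Simulation]
A scheme \emph{$\delta$-simulates} a protocol on a set $\mathcal Z\subseteq\mathcal G$ if every $z\in\mathcal Z$ has a random splitting, independent of the protocol's coins, with the following property. The output of the scheme on $z$ is within total variation distance $\delta$ of the output of the protocol on that splitting.
\end{definition}
A simulation therefore inherits, up to $\delta$, every global bound on the expectation of a loss with values in $[0,1]$.

\noindent\textbf{Why the Guarantee Must Be Global.} Under the promise $x_2=\dots=x_N=0$, node 1 can announce any Boolean function of $z\in\Z_2^d$ with one bit. Some of these functions need $\Omega(d)$ measurements.

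\section{Smoothing the Sum of Two Nodes}
This section partitions the possible inputs of two nodes into rectangles on which the distribution of their sum barely depends on small shifts. Let $G$ be a finite abelian group. Let $\eps$ be the reciprocal of an integer, smaller than a suitable absolute constant, and put
\[
L=\eps^{-2},\qquad \eta=\eps^3,\qquad p=2L,\qquad k=p/\eta,\qquad\theta=2^{-3L}.
\]

\noindent\textbf{Bohr Sets.} A nonempty set $\Gamma$ of characters and a radius $\rho$ define the symmetric set
\[
B=\{x\in G:|1-\gamma(x)|\le\rho\text{ for all }\gamma\in\Gamma\}.
\]
Write $B_\tau$ for the Bohr set with the same characters and radius $\tau\rho$. The set $B$ is \emph{regular} if $\big||B_{1+\tau}|/|B|-1\big|\le C_0|\Gamma||\tau|$ whenever $|\tau|\le1/(C_0|\Gamma|)$. Here $C_0$ is the absolute constant used in~\cite{ss}. Every $B$ has a regular dilate $B_\tau$ with $\tau\in[1/2,1]$~\cite{ss,tv}.

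A \emph{$j$-refinement} of $B$ is a regular Bohr set whose parameters satisfy
\[
\Gamma'\supseteq\Gamma,\qquad|\Gamma'|\le|\Gamma|+j,\qquad\rho\,(2|\Gamma'|)^{-j}\le\rho'\le\rho .
\]
A $j'$-refinement of a $j$-refinement is a $(j+j')$-refinement. For each regular $B$, fix a regular dilate $B^\downarrow=B_\tau$ with $\tau\in[\tau_0/2,\tau_0]$, where $\tau_0=\theta/(3C_0|\Gamma|)$. It is a $4L$-refinement of $B$. If $B'$ is any refinement of $B$, including $B$ itself, then $B'^\downarrow\subseteq B_{\tau_0}$, and so
\begin{equation}\label{eq:narrow}
|B+3B'^\downarrow|\le(1+\theta)|B|.
\end{equation}
In particular, shifting $B$ by an element of $3B^\downarrow$ changes the size of its intersection with any set by at most $\theta|B|$.

We use the following case of the almost-periodicity theorem of Schoen and Sisask.
\begin{lemma}[{\cite[Theorem 5.4]{ss}}]\label{lem:ap}
Let $B$ be regular, let $\ell\ge\log_2(2/\eta)$, and let $U,M,S\subseteq G$ be nonempty with $|U+B|\le2^\ell|U|$ and $|M|\le|S|\le2^\ell|M|$. Put $\Phi(x)=\Pr_{u\in U,\,y\in M}[x-u-y\in S]$. Then there is an $O(\eta^{-2}\ell^4)$-refinement $B'$ of $B$ such that $|\Phi(x+\sigma)-\Phi(x)|\le\eta$ for all $x\in G$ and $\sigma\in B'$.
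\end{lemma}

\noindent\textbf{Capped Sets Mix.} Let $R=C_1\eps^{-34}$, where $C_1$ is a large absolute integer. A set is \emph{$a$-capped below $B$} if its density is at most $a$ on every translate of every $R$-refinement of $B$.

\begin{lemma}\label{lem:sift}
Let $B$ be regular, let $a\ge2^{-L}$, and let $A$ be $a$-capped below $B$. Put $I(y,y')=\E_{w\in B}1_A(w+y)1_A(w+y')$. For independent uniform $y,y'\in B^\downarrow$, we have $\|I\|_k\le(1+10\eta)a^2$.
\end{lemma}
\begin{proof}
Suppose not. Put $B^1=B^\downarrow$, $B^2=(B^1)^\downarrow$ and $B^3=(B^2)^\downarrow$. There are at most $2|B^1|$ points $x\in B^1+B^2$, and the translates $x+B^2$ cover each point of $B^1$ exactly $|B^2|$ times. Hence one such translate $E\subseteq3B^1$ satisfies
\[
\mu:=\E_{y\in B^1,\,y'\in E}\,I(y,y')^k\ge\tfrac12\big((1+10\eta)a^2\big)^k.
\]
Draw $w_1,\dots,w_k$ independently from $B$. Let $M_1\subseteq B^1$ and $M_2\subseteq E$ consist of the points $y$ with $w_i+y\in A$ for all $i$. Their densities $m_1,m_2$ satisfy $\E\, m_1m_2=\mu$.

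Call a pair \emph{light} if $I(y,y')\le(1+5\eta)a^2$. Let $\xi$ be the number of light pairs in $M_1\times M_2$, divided by $|B^1||E|$. Then
\[
\E\xi\le\big((1+5\eta)a^2\big)^k\le2e^{-4\eta k}\mu\le\eta\mu/2 .
\]
Fix an outcome with $m_1m_2-\xi/\eta\ge\mu/2$. Then $m_1,m_2\ge2^{-2Lk-2}$, and at most an $\eta$ fraction of $M_1\times M_2$ is light. Define
\[
J(s)=\frac1{|B|}\sum_{w\in B+3B^1}1_A(w)1_A(w+s),\qquad S=\{s\in B^1-E:J(s)>(1+5\eta)a^2\}.
\]
Since $I(y,y')\le J(y-y')$, we have $\Pr_{y\in M_1,y'\in M_2}[y-y'\in S]\ge1-\eta$. If $|M_1|>|S|$, keep only the $|S|$ points $y$ with the largest conditional probabilities. This preserves the inequality.

By \eqref{eq:narrow}, $|S|\le2|B^1|$ and $|M_2+B^3|\le2|B^2|$. So Lemma~\ref{lem:ap} applies to $B^3$ with $U=M_2$, $M=-M_1$ and $\ell=2Lk+3=O(\eps^{-7})$. It gives an $R$-refinement $B'$ of $B$ with $\Pr[y-y'+\sigma\in S]\ge1-2\eta$ for all $\sigma\in B'$. Therefore
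\[
\E_{y,y'}\E_{\sigma\in B'}J(y-y'+\sigma)\ge(1-2\eta)(1+5\eta)a^2\ge(1+2\eta)a^2.
\]
However, the cap on $B'$ and on $B$ gives $\E_{\sigma\in B'}J(s+\sigma)\le a(a+\theta)<(1+2\eta)a^2$ for every $s$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:mix}
Let $B$ be regular and $a,b\ge2^{-L}$. Let $Y\subseteq B$ have density $b$ and be $(1+\eta)b$-capped below $B$. Let $X$ be $2a$-capped below $B$. Put $\bar r(s)=b\,|X\cap(s+B)|$. Then
\[
\mathcal E=\{s:|r_{X,Y}(s)-\bar r(s)|>\eps ab|B|\}
\]
has at most $2^{-p}|X+3B|$ elements.
\end{lemma}
\begin{proof}
Fix $s_0\in G$, and let $y,y'\in B^\downarrow$ be independent and uniform. On $B$, with the averaging inner product, define
\[
f_y(w)=1_Y(w+y)/b,\qquad g_y(w)=1_X(s_0+y-w)/a .
\]
Lemma~\ref{lem:sift} gives $\|\langle f_y,f_{y'}\rangle\|_k\le1+13\eta$. Since $B=-B$, it also gives $\|\langle g_y,g_{y'}\rangle\|_p\le5$.

Put $h=\langle f_y-1,f_{y'}-1\rangle$. By \eqref{eq:narrow}, $\langle f_y,1\rangle\in[1-\theta/b,1]$, so $\|1+h\|_k\le1+14\eta$. Every moment of $h$ is nonnegative, because
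\[
\E h^j=\E_{w_1,\dots,w_j}\Big(\E_y\prod_{i\le j}(f_y(w_i)-1)\Big)^2 .
\]
Hence $(k/p)^p\,\E h^p\le\binom kp\E h^p\le\E(1+h)^k\le e^{14p}$, which means $\|h\|_p\le e^{14}\eta$.

Let $\Delta=\langle f_y-1,g_{y'}\rangle$. Expand its $p$-th power and apply Cauchy--Schwarz in $(w_1,\dots,w_p)$. As $p$ is even, this gives
\[
\|\Delta\|_p^2\le\|h\|_p\,\|\langle g_y,g_{y'}\rangle\|_p\le5e^{14}\eta\le(\eps/4)^2 .
\]
Thus $\Pr[|\Delta|>\eps/2]\le2^{-p}$. For $s=s_0+y+y'$, \eqref{eq:narrow} shows that $\Delta$ differs from $(r_{X,Y}(s)-\bar r(s))/(ab|B|)$ by at most $2\theta/(ab)\le\eps/2$. Therefore $\Pr[s_0+y+y'\in\mathcal E]\le2^{-p}$.

These probabilities sum over $s_0$ to $|\mathcal E|$. They vanish unless $s_0\in X+3B$, because $\mathcal E\subseteq X+B$.
\end{proof}

\noindent\textbf{Certified Rectangles.} The simulation needs only a lower bound on $r_{X,Y}$. This bound may miss an $O(\eps)$ fraction of the mass. It must hold outside an exponentially small set, even after a small shift.

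\begin{definition}[Certificate]\label{def:cert}
A \emph{$\beta$-certificate} for $X\times Y$ is a regular Bohr set $H$ together with a function $\psi:G\to[0,\infty)$ such that:
\begin{itemize}
\item[(C1)] $Y$ lies in a translate of $H$, and every nonzero value of $\psi$ is at least $\beta|H|$;
\item[(C2)] $(1-6\eps)|X||Y|\le\sum_s\psi(s)\le|X||Y|$;
\item[(C3)] for each $\sigma\in3H^\downarrow$, the sum of $\psi(s)$ over all $s$ with $r_{X,Y}(s+\sigma)<\psi(s)$ is at most $2^{-L}|X||Y|$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:part}
Let $X$ and $Y$ be subsets of translates of a regular Bohr set $B$, with densities $a$ and $b$, where $ab\ge2^{-L/2}$. Then $X\times Y$ has a partition into rectangles with the following property. All but a $2\eps$ fraction of the pairs lie in rectangles that have an $\eps^4ab$-certificate whose Bohr set is an $O(\eps^{-44})$-refinement of $B$.
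\end{proposition}
\begin{proof}
We use the following \emph{search with budget $j$}. Start from a translate of a regular Bohr set on which a given set has density at least $2^{-L}$. While some translate of a $j$-refinement of the current Bohr set raises the density by a factor greater than $1+\eta$, move to it. The search stops after at most $L/\eta$ moves.

\emph{Peeling $X$.} Put $R_1=R+RL/\eta+4L$. While at least $\eps|X|$ points remain, run the search on the remainder with budget $R_1$, starting from the given translate of $B$. Remove the points that lie in the final translate. Each removed piece $X'$ has density $a'\ge\eps a$ in a translate of some $(R_1L/\eta)$-refinement $B'$ of $B$. Its density is at most $2a'$ on every translate of every $R_1$-refinement of $B'$.

\emph{Peeling $Y$.} Do the following separately for each $X'$. While at least $\eps|Y|$ points of $Y$ remain, averaging and \eqref{eq:narrow} give a translate of $B'^\downarrow$ on which the remainder has density at least $\eps b/2$. Search from there with budget $R$, and remove the resulting piece $Y'$. It has density $b'\ge\eps b/2$ in a translate of some $(RL/\eta)$-refinement $H$ of $B'^\downarrow$.

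The leftover rectangles contain at most a $2\eps$ fraction of $X\times Y$. For every other rectangle $X'\times Y'$, the set $H$ is an $O(\eps^{-44})$-refinement of $B$. Moreover, $Y'$ is $(1+\eta)b'$-capped below $H$, and $X'$ is $2a'$-capped below $H$ by the choice of $R_1$.

\emph{The certificate.} Translating $Y'$ and $\psi$ together, we may assume $Y'\subseteq H$. Apply Lemma~\ref{lem:mix} to $X',Y',H$, and put $\nu=a'b'|H|$. Then
\[
\bar r\le2\nu,\qquad\sum_s\bar r(s)=|X'||Y'|=\nu|B'|,\qquad|X'+3H|\le2|B'|,
\]
where the last bound follows from \eqref{eq:narrow}. Set $\psi(s)=\bar r(s)-2\eps\nu$ if $\bar r(s)\ge3\eps\nu$, and $\psi(s)=0$ otherwise.

The nonzero values of $\psi$ are at least $\eps\nu\ge\eps^4ab|H|$, which gives (C1). We have $0\le\bar r-\psi\le3\eps\nu$, and $\bar r$ is supported on at most $2|B'|$ points. This gives (C2).

For $\sigma\in3H^\downarrow$, we have $|\bar r(s+\sigma)-\bar r(s)|\le b'\theta|H|\le\eps\nu$. So $r_{X',Y'}(s+\sigma)\ge\psi(s)$ unless $s+\sigma\in\mathcal E$. The exceptions carry $\psi$-mass at most $2\nu\cdot2^{-p}\cdot2|B'|\le2^{-L}|X'||Y'|$, which gives (C3).
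\end{proof}

\section{All-Reduce Simulation of Arbitrary Protocols}
\noindent\textbf{Simulator Design.} Consider a deterministic four-node protocol over $G$ with $T\le1/\eps$ steps. In odd steps node 1 or 2 writes one bit, and in even steps node 3 or 4 does. The pair whose turn it is is \emph{active}, and the other pair is \emph{passive}.

The simulator maintains a box $A_1\times A_2\times A_3\times A_4$ of inputs and a certificate for the passive pair. The certificate lets it sample the active inputs from a coarse estimate of $z$. It then certifies the active pair, and the roles swap. For each instance of Proposition~\ref{prop:part}, the partition and certificates are fixed in advance, independently of $z$.

To initialize, take a regular Bohr set $H_0$, and set $A_1=G$ and $A_2=H_0$. Apply Proposition~\ref{prop:part} to $H_0\times H_0$. Let $A_3\times A_4$ be any one certified rectangle, with certificate $(H_1,\psi_1)$. Put $\beta_t=\eps^{3t}$ and $V_t=H_t^\downarrow$. We describe odd steps; in even steps, exchange $(1,2)$ with $(3,4)$.

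\medskip
\noindent\textbf{Algorithm 1 (step $t$).}
\begin{enumerate}
\item Use measurements to find $z_t\in G$ with $z-z_t\in V_t$.
\item Sample $(x_1,x_2,e_1,e_2)\in A_1\times A_2\times V_t\times V_t$ with probability $\lambda_t/(|V_t|^2W_t)$, where
\[
u_i=x_i-e_i,\qquad\lambda_t=\psi_t(z_t-u_1-u_2),\qquad W_t=\E_{e_1,e_2\in V_t}\sum_{x_1\in A_1,\,x_2\in A_2}\lambda_t .
\]
Abort if $W_t=0$.
\item Record $u_1,u_2$ and the bit that the protocol writes on $(x_1,x_2)$. Let $X\times Y\subseteq(u_1+V_t)\times(u_2+V_t)$ be the set of pairs in $A_1\times A_2$ consistent with this record. Abort if $|X||Y|<\eps^2\beta_t|V_t|^2$.
\item Partition $X\times Y$ by Proposition~\ref{prop:part}, and record the rectangle $X_t\times Y_t$ that contains $(x_1,x_2)$. Abort if it is not certified. Otherwise call its certificate $(H_{t+1},\psi_{t+1})$, and set $(A_1,A_2)=(X_t,Y_t)$.
\end{enumerate}
\medskip

Proposition~\ref{prop:part} applies because $\eps^2\beta_t\ge\eps^{3T+2}\ge2^{-L/2}$. The weight $\lambda_t$ depends only on $(u_1,u_2)$. Hence, after each item is recorded, $(x_1,x_2)$ is conditionally uniform on the consistent pairs.

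Fix $z$ and the rule that answers measurements, and put $z_{T+1}=z$. Let $n_t$ count the tuples with sum $z$ in the box at the start of step $t$. Call that state \emph{sound} if $(H_t,\psi_t)$ is a $\beta_{t+1}$-certificate and
\begin{equation}\label{eq:sound}
W_t\ge\tfrac12\beta_t|H_{t-1}||A_3||A_4| .
\end{equation}
By construction, $A_2$ lies in a translate of $H_{t-1}$, and $H_t$ refines $H_{t-1}$. The initial state is sound, because $\eps^4\ge\beta_2$ and $A_1=G$ gives
\begin{equation}\label{eq:init}
n_1=|H_0||A_3||A_4|,\qquad W_1=|H_0|\sum_s\psi_1(s)\ge(1-6\eps)n_1 .
\end{equation}

\begin{lemma}\label{lem:step}
Suppose the state at step $t$ is sound. With probability at least $1-8\eps$, the step does not abort, the next state is sound, and
\begin{equation}\label{eq:step}
\min\{W_{t+1},n_{t+1}\}\ge(1-8\eps)\,\lambda_t|X_t||Y_t| .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Aborts are rare.} Let $a_i$ be the density of $A_i$ on $u_i+V_t$. The pair $(u_1,u_2)$ has probability $a_1a_2\psi_t(z_t-u_1-u_2)/W_t$. By \eqref{eq:narrow}, $u_2$ takes at most $2|H_{t-1}|$ values. So (C2) and \eqref{eq:sound} give
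\[
\Pr[a_1a_2<\eps\beta_t]\le\frac{\eps\beta_t\cdot2|H_{t-1}||A_3||A_4|}{W_t}\le4\eps .
\]
The protocol bit keeps less than an $\eps$ fraction of the pairs with probability at most $\eps$. The rectangle is uncertified with probability at most $2\eps$. Outside these three events the step does not abort, and the new certificate has parameter at least $\eps^6\beta_t=\beta_{t+2}$.

\emph{Most sampled pairs have enough completions.} Define
\[
D=\{s:r_{A_3,A_4}(z-s)<\lambda_t\},
\]
which is determined by $(u_1,u_2)$. Fix $e_1,e_2$, and put $s=z_t-u_1-u_2$ and $\sigma=z-z_t-e_1-e_2\in3V_t$. Then $x_1+x_2\in D$ exactly when $r_{A_3,A_4}(s+\sigma)<\psi_t(s)$. Each $s$ arises from at most $|A_2|\le|H_{t-1}|$ pairs $(x_1,x_2)$. By (C3) and \eqref{eq:sound},
\[
\Pr[x_1+x_2\in D]\le\frac{|H_{t-1}|\,2^{-L}|A_3||A_4|}{W_t}\le\frac{2^{1-L}}{\beta_t}\le\eps^2 .
\]
By conditional uniformity and Markov's inequality, outside a further event of probability $\eps$ we have
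\begin{equation}\label{eq:few}
\sum_{s\in D}r_{X_t,Y_t}(s)\le\eps|X_t||Y_t| .
\end{equation}
Each pair with sum outside $D$ has at least $\lambda_t$ completions. Hence $n_{t+1}\ge(1-\eps)\lambda_t|X_t||Y_t|$.

\emph{The next normalizer.} For uniform $e_3,e_4\in V_{t+1}$, put $\sigma'=z-z_{t+1}-e_3-e_4\in3V_{t+1}$. By definition,
\[
W_{t+1}=\E_{e_3,e_4}\sum_s\psi_{t+1}(s)\,r_{A_3,A_4}(z-s-\sigma').
\]
By \eqref{eq:few} and (C3) for the new certificate, the points $s$ with $s+\sigma'\in D$ carry $\psi_{t+1}$-mass at most $(\eps+2^{-L})|X_t||Y_t|$. By (C2), the other points carry mass at least $(1-8\eps)|X_t||Y_t|$, and at these points the second factor is at least $\lambda_t$. This proves \eqref{eq:step}.

Finally, a sampled weight is nonzero, so (C1) gives $\lambda_t\ge\beta_{t+1}|H_t|$. Thus \eqref{eq:step} implies \eqref{eq:sound} for step $t+1$.
\end{proof}

\begin{theorem}[\textbf{Universality of All-Reduce}]\label{thm:main}
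Let $\mathcal G$ be $\Z^d$ or $\Z_q^d$, let $\mathcal Z\subseteq\mathcal G$ be finite, and let $0<\delta<1$. Every randomized protocol of cost $c\ge1$ on $N\ge4$ nodes is $\delta$-simulated on $\mathcal Z$ by an \AR\ scheme with
\[
m=O\big((c/\delta)^{45}\big)
\]
measurements. The precision is $O(m\log(m+d))$ over $\Z^d$, and $O(m\log m)$ over $\Z_q^d$. These bounds do not depend on $N$, $q$ or $\mathcal Z$.
\end{theorem}
\begin{proof}
Give input zero to nodes $5,\dots,N$, and let the simulator draw the protocol's coins. What remains is a deterministic four-node protocol with at most $4c$ bits. Insert dummy bits so that the pairs alternate for $T=8c$ steps. Take $1/\eps=\lceil C_2c/\delta\rceil$ for a large absolute constant $C_2$. The scheme runs Algorithm~1 and returns the output determined by the recorded bits. After an abort it returns an arbitrary output.

\emph{Choice of group.} For $\mathcal G=\Z_q^d$, take $G=H_0=\mathcal G$, described by the trivial character and radius 1.

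For $\mathcal G=\Z^d$, take $G=\Z_P^d$ with $P$ large. Let $H_0$ be a regular Bohr set on the $d$ coordinate characters, with radius in $[1/4,1/2]$. Its elements have centered representatives in $[-P/8,P/8]^d$. The nodes run the protocol on centered representatives. Suppose $P>8\max_{z\in\mathcal Z}\|z\|_\infty$. If $x_2,x_3,x_4\in H_0$ and the four inputs sum to $z\in\mathcal Z$ modulo $P$, then their representatives sum to $z$ in $\Z^d$.

\emph{Measurements.} The sets $V_1,\dots,V_T$ refine one another in order. All are $m$-refinements of $H_0$ for a fixed $m=O(\eps^{-45})$. So at most $m$ new characters appear in a run, and all radii are at least
\[
\rho_*=\tfrac14\big(2(|\Gamma_0|+m)\big)^{-m},
\]
where $\Gamma_0$ is the character set of $H_0$. Each character has the form $\gamma(z)=e^{2\pi i\langle v,z\rangle}$. When it first appears, one measurement of the stated precision determines $\gamma(z)$ within $\rho_*/2$.

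The characters in $\Gamma_0$ need no measurement. In the integer case $\rho_*$ does not depend on $P$, so for large $P$ they are within $\rho_*/2$ of 1 throughout $\mathcal Z$. Let $z_t$ be the first element of $G$ that matches all current estimates within $\rho_*/2$. It exists because $z$ matches them, and it satisfies $z-z_t\in V_t$.

\emph{The real experiment.} Draw the inputs uniformly from the $n_1$ tuples with sum $z$ in the initial box. This random splitting does not depend on the protocol's coins. Run the protocol on it. Alongside, produce records as in items 3 and 4 of Algorithm~1, using the true inputs and fresh uniform $e_i\in V_t$. An abort stops only the recording.

A complete record $\omega$ occurs exactly when the inputs lie in its final box and each $e_i$ takes the one value that gives the recorded $u_i$. Therefore
\[
\Pr\nolimits_{\rm real}[\omega]=\frac{n_{T+1}}{n_1}\prod_{t=1}^T|V_t|^{-2},\qquad\text{whereas}\qquad
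\Pr\nolimits_{\rm sim}[\omega]=\prod_{t=1}^T\frac{\lambda_t|X_t||Y_t|}{|V_t|^2W_t}.
\]

\emph{Comparison.} Call $\omega$ good if the conclusion of Lemma~\ref{lem:step} holds at every step. The simulator produces a good record with probability at least $1-8\eps T$. For good $\omega$, apply \eqref{eq:step} with $W_{t+1}$ for $t<T$ and with $n_{T+1}$ for $t=T$. The product telescopes, and \eqref{eq:init} gives
\[
\Pr\nolimits_{\rm real}[\omega]\ge(1-8\eps)^{T+1}\Pr\nolimits_{\rm sim}[\omega].
\]
The two experiments thus share mass at least $1-8\eps(2T+1)\ge1-\delta$ on complete records. A complete record determines the output. Averaging over the coins finishes the proof.
\end{proof}

\section{Further Study}
\subsection{Linear Overhead on Many Nodes}
A set $\Lambda$ of characters is \emph{dissociated} if no product $\prod_{\gamma\in\Lambda}\gamma^{e_\gamma}$ with $e_\gamma\in\{-1,0,1\}$, not all zero, is the trivial character. Chang's inequality~\cite{chang,tv} states that, for dissociated $\Lambda$ and $A\subseteq G$ of density $\alpha>0$,
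\begin{equation}\label{eq:chang}
\sum_{\gamma\in\Lambda}|\E_{x\in A}\gamma(x)|^2\le C_3\log_2(2/\alpha),
\end{equation}
where $C_3$ is absolute.

\begin{theorem}[\textbf{Many Nodes}]\label{thm:many}
There is an absolute constant $C$ with the following property. Every randomized protocol over $G=\Z_q^d$ of cost $c\ge1$ on $N\ge Cc$ nodes is $e^{-N/500}$-simulated on $G$ by a scheme with $O(c)$ exact measurements.
\end{theorem}
\begin{proof}
Fix the coins. Let $Q$ be the uniform law on $G^N$, and let $P_z$ be $Q$ conditioned on \eqref{eq:sum}. A partial transcript $\pi$ corresponds to a box $\prod_iA_i$, and we ignore empty boxes. Write $\alpha_i=|A_i|/|G|$ and $\phi_i^\pi(\gamma)=\E_{x\in A_i}\gamma(x)$. Fourier inversion gives
\begin{equation}\label{eq:fourier}
\frac{P_z(\pi)}{Q(\pi)}=|G|\,Q\Big(\sum_ix_i=z\ \Big|\ \pi\Big)=\sum_\gamma\overline{\gamma(z)}\prod_{i=1}^N\phi_i^\pi(\gamma).
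\end{equation}
The middle expression is at most $\min_i\alpha_i^{-1}\le Q(\pi)^{-1/N}$. There are at most $2^{Nc}$ complete transcripts. By H\"older's inequality, every set $E$ of them satisfies
\begin{equation}\label{eq:transfer}
P_z(E)\le2^cQ(E)^{1-1/N}\le2^cQ(E)^{1/2}.
\end{equation}

Call $\gamma$ \emph{heavy} at $\pi$ if $\frac1N\sum_i|\phi_i^\pi(\gamma)|\ge1/2$. Along a transcript, maintain a list of characters. While some heavy character lies outside the group generated by the list, append the first such character. The list is dissociated and depends only on the transcript. Put $m=\lceil34C_3c\rceil$. Call $\pi$ \emph{bad} if $Q(\pi)<2^{-2Nc}$ or its list has more than $m$ entries. Extensions of bad transcripts are bad.

\emph{Bad transcripts are rare.} Condition on the partial transcript at which the $j$-th character $\gamma$ is appended. Choose complex numbers $\omega_i$ of modulus one so that $S=\frac1N\sum_i\mathrm{Re}(\omega_i\gamma(x_i))$ has conditional mean at least $1/2$.

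Under $Q$, the inputs are independent given any partial or complete transcript. Apply Hoeffding's inequality once at this partial transcript and once at the complete transcript $\pi$. Except with probability $2e^{-N/200}$, we get $0.4\le S\le\E[S\mid\pi]+0.1$. In that case $\frac1N\sum_i|\phi_i^\pi(\gamma)|^2\ge0.09$.

Suppose this holds for the first $m+1$ entries, and that $Q(\pi)\ge2^{-2Nc}$. Averaging \eqref{eq:chang} over the nodes gives $0.09(m+1)\le C_3(1+2c)$, which is false. So the complete transcript is bad with $Q$-probability at most $2^{-Nc}+2(m+1)e^{-N/200}$. By \eqref{eq:transfer}, it is bad with $P_z$-probability at most $\frac12e^{-N/500}$ when $C$ is large.

\emph{Sampling the next bit.} The simulator aborts at a bad $\pi$. Otherwise it measures any newly listed characters, and then knows $\gamma(z)$ for every heavy $\gamma$. For each child $\pi'$ of $\pi$, it estimates $P_z(\pi')$ from \eqref{eq:fourier}, keeping only the characters that are heavy at $\pi$.

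To bound the omitted terms, note that at least $N/2$ nodes have $\alpha_i\ge2^{-4c}$. Choose two of them other than the writer, and apply Cauchy--Schwarz and Parseval to their factors. Bound the writer's factor by 1, and apply the AM--GM inequality to the other $N-3$ factors. For $N\ge12$, the error is at most $\zeta Q(\pi')$, where
\[
\zeta=2^{4c}(2/3)^{N-3}.
\]
The simulator chooses a child with probability proportional to the positive part of the real part of its estimate, or arbitrarily if all these values vanish. This choice is within total variation distance $\zeta Q(\pi)/P_z(\pi)$ of the true transition.

Couple the two processes step by step. The transition errors contribute at most $\sum_\pi\zeta Q(\pi)\le Nc\zeta$, where the sum is over incomplete transcripts. For large $C$ this is at most $\frac12e^{-N/500}$. Adding the probability of a bad transcript proves the theorem.
\end{proof}

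\subsection{Consequences}
\noindent\textbf{Globally Contractive Sparsifiers.} ARC-Top-$K$ first agrees on a support $\mathcal I$ and then reduces the selected entries $z_{\mathcal I}$. Any method of agreeing on a support can be made linear.

\begin{corollary}
Suppose a protocol of cost $c\ge1$ on at least four nodes outputs $\mathcal I\subseteq\{1,\dots,d\}$ with $\E\|z-z_{\mathcal I}\|_2^2\le(1-\alpha(z))\|z\|_2^2$ for every splitting of every $z$ in a finite set $\mathcal Z\subseteq\Z^d$. Then, on any number $N'$ of nodes, an \AR\ scheme selects a support with contraction factor $\alpha(z)-\delta$ by reducing $\mathrm{poly}(c/\delta)\log(2dN')$ bits.
\end{corollary}
\begin{proof}
For $z\ne0$, the loss $\|z-z_{\mathcal I}\|_2^2/\|z\|_2^2$ lies in $[0,1]$. Apply Theorem~\ref{thm:main}.
\end{proof}

\noindent\textbf{Randomized XOR Lifting.} Let $F$ be a nonconstant, possibly partial, Boolean function on $\Z_2^d$. Let $\mathsf{CC}_N(F)$ be the least cost of a protocol that computes $F(x_1\oplus\dots\oplus x_N)$ with error $1/3$. Let $\mathsf{PDT}(F)$ be the least depth of a randomized parity decision tree that computes $F$ with error $1/3$.

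\begin{corollary}\label{cor:xor}
For every $N\ge4$,
\[
\mathsf{CC}_N(F)\le\mathsf{PDT}(F)\le O\big(\mathsf{CC}_N(F)^{45}\big).
\]
If $N\ge C\cdot\mathsf{PDT}(F)$ for a large absolute constant $C$, then $\mathsf{CC}_N(F)=\Theta(\mathsf{PDT}(F))$.
\end{corollary}
\begin{proof}
Over $\Z_2^d$ a measurement is a parity query, and it costs one bit per node. This gives the first inequality. Theorem~\ref{thm:main} with $\delta=1/12$, or Theorem~\ref{thm:many} when $N$ is large, gives a tree with error at most $5/12$. A majority vote over a constant number of runs restores error $1/3$.
\end{proof}

\section{Conclusion}
For guarantees that depend only on the sum of the local vectors, adaptive linear measurements match arbitrary randomized interaction among four or more nodes, up to a polynomial. In particular, an efficient protocol for four nodes yields an efficient \AR\ scheme for any number of nodes. In modular arithmetic with many nodes, the number of measurements is linear in the cost. Three questions remain: whether two or three nodes suffice, what the true exponent is, and whether Theorem~\ref{thm:many} extends to $\Z^d$.

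\end{document}
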